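# Minimax Rates for Average Treatment Effects with Projected Instrumental Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected instrumental variables identify the average treatment effect by using an arbitrary orthogonal projection where classical methods use a conditional expectation. We ask whether this substitution has a statistical cost, and we determine the cost. For a discrete instrument it is governed by one integer, the contrast order $g$, which counts the instrument values that an identifying contrast must combine. With $d$ covariates, direct effects of Hölder smoothness $\alpha\le1$, and an unknown design density bounded above and below, the minimax rate for a constant effect is
$$n^{-1/2}+n^{-g\alpha/\{2\alpha+(g-1)d\}}.$$
The order is 2 exactly for conditional expectations. It is 4 for instrumented difference-in-differences, and $2^{m+1}$ for the projection that allows $m$ invalid instruments. We also find the minimax exponents for heterogeneous effects and for continuous instruments. In the continuous case, two rough additive direct effects are already polynomially harder to remove than one.

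**keywords:** Average treatment effect, Instrumented difference-in-differences, Invalid instrumental variable, Matching, Minimax rate, Projection operator

## 1 Introduction

### 1.1 Background

Classical instrumental variable (IV) methods rule out a direct link between the instrument and the outcome. Several designs tolerate such a link when it has a restricted form. Instrumented difference-in-differences (IVDID) allows additive group and period effects (Ye et al., 2023), and triple differences allow pairwise interactions (Olden and Møen, 2022). Sun et al. (2023) use interactions of high order to guard against an unknown subset of invalid instruments.

Chen and Cui (2026) unify these designs through projected IVs (PIVs). They collect the permitted direct effects in a subspace $\mathcal S$ and remove them by orthogonal projection. Their estimators are root-$n$ consistent when the nuisance functions are learned faster than $n^{-1/4}$. This condition, and the bias formula behind it, have the same form for every $\mathcal S$. When the nuisance functions are too rough for that theory, is a general projection as easy to use as a conditional expectation? If not, which feature of $\mathcal S$ sets the difficulty?

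For conditional expectations, much is known below the root-$n$ threshold. Robins et al. (2008, 2009) develop higher-order estimators and lower bounds. When the covariate density is rough, optimal procedures exploit unusually close pairs of observations (Gao and Han, 2020; Shen et al., 2020; Aronow and Lopatto, 2026; Hou and Li, 2026). We show that pairs do not suffice for other projections.

### 1.2 Our contributions

We make four contributions. First, we define the contrast order of a projection and show that it is the group size needed to identify an effect from within-group comparisons. Second, for every discrete instrument and every space of direct effects, we obtain the minimax rate for a constant effect up to constants. Third, we obtain the minimax exponent for the average treatment effect (ATE) when the effect varies with the covariates. Fourth, we obtain the exponent for continuous invalid instruments. The last result needs a new kind of prior, because the direct effects cannot be separated into local pieces.

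Section 2 introduces the contrast order. Sections 3 and 4 treat discrete and continuous instruments. Section 5 presents the priors behind the lower bounds, Section 6 compares the results with earlier work, and Section 7 states what remains open. All proofs are in the Appendix.

### 1.3 Notation

We observe $n$ independent copies of $(X,Z,A,Y)$, with covariates $X\in[0,1]^d$, instrument $Z$, treatment $A\in\{0,1\}$ and outcome $Y=Y(A)$. We write $W=(Z,X)$ and call $(W_1,\dots,W_n)$ the design. Put
$$\pi(W)=\mathbb E[A\mid W],\qquad \Psi(X)=\mathbb E[Y(1)-Y(0)\mid X],\qquad \psi=\mathbb E\,\Psi(X).$$
When $\Psi$ is constant we denote it by $\beta$. The projection onto $\mathcal S\subseteq L_2(W)$ is $\mathbb S$, and $\mathbb P_n$ is the sample mean.

The ball $C^\alpha(B)$ contains the functions whose derivatives up to order $\lceil\alpha\rceil-1$ are bounded by $B$, the highest ones being Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $B$. The constant $B$ is fixed and sufficiently large in terms of the other model parameters. For a class of laws $\mathcal P$, let
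$$\mathfrak R_n(\mathcal P)=\inf_{\hat\psi}\sup_{P\in\mathcal P}\{\mathbb E_P(\hat\psi-\psi)^2\}^{1/2}.$$
Constants in $\lesssim$ and $\asymp$ do not depend on $n$ or on $P\in\mathcal P$.

## 2 The contrast order of a projection

If $Z$ is an $\mathcal S$-PIV, then Theorem 3(c) of Chen and Cui (2026) gives
$$\mathbb E[Y-A\Psi(X)\mid W]=s(W)\quad\text{for some }s\in\mathcal S.\tag{2.1}$$
Conversely, every law satisfying (2.1) comes from a PIV model, obtained by setting $Y(a)=Y+(a-A)\Psi(X)$. We therefore work with (2.1) and call $s$ the direct effect.

### 2.1 Toy examples

Let $Z\in\{0,1,2\}$, let the effect be constant, and consider units with the same value of $X$. If $Z$ is valid, the difference between two units with different instrument values removes $s$.

Now let $s(z,x)=s_0(x)+zs_1(x)$. A line can be fitted through any two instrument values, so removing $s$ takes three units, combined with weights $(1,-2,1)$. Close triples are much rarer than close pairs.

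One could instead subtract the mean difference over $(0,1)$ pairs from the mean difference over $(1,2)$ pairs. This is biased, because the two kinds of pairs weight the covariate space differently. Our lower bounds show that no correction of this bias recovers the rate available from pairs.

### 2.2 Definition and examples

Let $Z$ take values in a finite set $\mathcal Z$. Let $V\subsetneq\mathbb R^{\mathcal Z}$ be a subspace containing the constants, and take
$$\mathcal S=\{s\in L_2(W):s(\cdot,X)\in V\}.$$
A *contrast* is an element of the Euclidean orthogonal complement $V^\perp$.

**Definition 2.1 (Contrast order).** For $\pi\in\mathbb R^{\mathcal Z}\setminus V$, let
$$g(V,\pi)=\min\{|\operatorname{supp}c|:c\in V^\perp,\ c^\top\pi\ne0\},\qquad g(V)=\max_{\pi\notin V}g(V,\pi).$$

Equivalently, $g(V)$ is the least $g$ such that the contrasts with at most $g$ nonzero entries span $V^\perp$. By linear duality,
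$$\text{on any set of fewer than }g(V,\pi)\text{ values, }\pi\text{ agrees with some }v\in V.\tag{2.2}$$

When $Z$ has $d_Z$ coordinates, let $V_m$ be the span of the functions of at most $m$ coordinates. It generates the space $\mathcal S_\gamma$ of Chen and Cui (2026) with $\gamma=d_Z-m$, which accommodates any $m$ invalid instruments.

**Proposition 1.**

(a) *Always $g(V)\ge2$. Equality holds if and only if $\mathbb S$ is the conditional expectation given $X$ and some function of $Z$.*

(b) *If $\mathcal Z\subset\mathbb R$ and $V$ consists of the polynomials of degree at most $k\le|\mathcal Z|-2$, then $g(V,\pi)=k+2$ for all $\pi\notin V$.*

(c) *If $\mathcal Z$ is a product of $d_Z>m$ sets, each with at least two elements, then $g(V_m,\pi)=2^{m+1}$ for all $\pi\notin V_m$.*

The order can therefore be far smaller than the dimension of $V$.

### 2.3 Identification within groups

Suppose, in this subsection only, that units arrive in groups of size $T$ sharing an arbitrary unobserved $X$, as siblings share a family background. Given $X$, the units are independent and identically distributed, $Y$ is bounded, and every instrument value has positive probability. Assume (2.1) with $\Psi\equiv\beta$, and assume that $\mathbb E[A\mid Z,X]=\pi(Z)$ for a given $\pi\notin V$.

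**Theorem 1 (Identification).** *In this model, the law of the observed group data identifies $\beta$ if and only if $T\ge g(V,\pi)$.*

For example, sibling pairs suffice for a valid instrument. Family-specific additive direct effects of several instruments require four siblings.

## 3 Minimax analysis with discrete instruments

**Assumption 3.1.** Equation (2.1) holds, $|Y|\le B$, and $\mathbb E[(\pi-\mathbb S[\pi])^2\mid X]\ge1/B$ almost surely.

The last condition is the $\mathcal S$-relevance of Chen and Cui (2026). For $d\ge1$, let $\mathcal P_V(\alpha,\kappa)$ contain the laws that satisfy Assumption 3.1 and the following conditions:

(a) The density of $W$, relative to counting measure times Lebesgue measure, lies in $[1/B,B]$.

(b) The functions $\pi(z,\cdot)$ and $s(z,\cdot)$ lie in $C^\alpha(B)$ for all $z$, and $\Psi\in C^\kappa(B)$.

Let $\mathcal P_V(\alpha)$ be the subclass in which $\Psi$ is constant. Throughout this section, $g=g(V)$.

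### 3.1 Constant treatment effect

**Theorem 2 (Minimax rate).** *Let $0<\alpha\le1$.*

(a) *We have*
$$\mathfrak R_n\{\mathcal P_V(\alpha)\}\asymp n^{-1/2}+n^{-g\alpha/\{2\alpha+(g-1)d\}}.$$

(b) *If the density of $W$ is also required to lie in $C^b(B)$ as a function of $x$, where $0<b\le1$, the minimax risk is still $\gtrsim n^{-g\{\alpha+(g-1)b\}/\{2\alpha+(g-1)d\}}$.*

The estimator in part (a) is a Wald ratio over matched $g$-tuples. When $d>2\alpha$, the exponent decreases strictly in $g$. Proposition 1(a) then answers the opening question.

**Corollary 3.1.** *Let $\alpha\le1$ and $d>2\alpha$. The valid-IV rate $n^{-2\alpha/(2\alpha+d)}$ is attainable over $\mathcal P_V(\alpha)$ if and only if $\mathbb S$ is a conditional expectation. Every other projection loses a power of $n$.*

By Theorem 2(b), the loss persists for Hölder design densities with small enough exponent. Table 3.1 lists some cases.

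| Design | $g$ | Minimax exponent |
|---|---|---|
| Valid IV | 2 | $2\alpha/(2\alpha+d)$ |
| Scalar IV with a linear direct effect | 3 | $3\alpha/(2\alpha+2d)$ |
| IVDID | 4 | $4\alpha/(2\alpha+3d)$ |
| Triple differences | 8 | $8\alpha/(2\alpha+7d)$ |

*Table 3.1: Exponents for a constant effect when $\alpha\le1$ and $d>2\alpha$.*

### 3.2 Heterogeneous treatment effect

**Theorem 3 (Minimax exponent for the ATE).** *Let $0<\alpha\le1$ and $\kappa\ge\alpha$, and put*
$$\rho=\min\left\{\frac12,\ \frac{g}{\max(2,d/\kappa)+(g-1)d/\alpha}\right\}.$$
*For every $r>\rho$,*
$$n^{-r}\lesssim\mathfrak R_n\{\mathcal P_V(\alpha,\kappa)\}\lesssim(n/\log n)^{-\rho}.$$

If $\kappa\ge d/2$, heterogeneity does not change the exponent. If $\kappa=\alpha$, the exponent is $\min(1/2,\alpha/d)$ for every projection. The contrast order affects the exponent exactly when $d>2\alpha$ and the treatment effect is smoother than the direct effect.

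## 4 Application to continuous invalid IVs

Now let $Z\in[0,1]^{d_Z}$ and $\mathcal S=\mathcal S_\gamma$, the closed span of the functions of $X$ and $m=d_Z-\gamma$ coordinates of $Z$. Assume $0\le m<d_Z$ and $m+d\ge1$. The case $d=0$ is allowed. Let $\mathcal Q_m(\alpha)$ contain the laws that satisfy Assumption 3.1 with $\Psi\equiv\beta\in[-B,B]$ and the following conditions:

(a) The laws of $Z_{[1]},\dots,Z_{[d_Z]}$ and $X$ have densities at most $B$. The law of $W$ has density in $[1/B,B]$ relative to their product.

(b) The function $\pi$ lies in $C^\alpha(B)$ and takes values in $[0,1]$. Also $s(z,x)=\sum_{|J|=m}s_J(z_J,x)$, with each $s_J\in C^\alpha(B)$.

Define
$$g=2^{m+1},\qquad \rho_1=\frac{\alpha}{m+d},\qquad \rho_2=\frac{g\alpha}{2\alpha+(g-1)d+(g-2)d_Z}.$$
Since $g\ge2(m+1)$ and $d_Z\ge m+1$,
$$(g-2)d_Z\ge gm.\tag{4.1}$$
It follows that $\rho_2>\rho_1$ is possible only when $d>2\alpha$, and then $\rho_2<1/2$.

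**Theorem 4 (Continuous instruments).** *Let $\rho=\min\{1/2,\max(\rho_1,\rho_2)\}$. For all $\alpha>0$ and $r>\rho$, we have $\mathfrak R_n\{\mathcal Q_m(\alpha)\}\gtrsim n^{-r}$. If $\alpha\le1$ or $\rho_2\le\rho_1$, then*
$$\mathfrak R_n\{\mathcal Q_m(\alpha)\}=n^{-\rho+o(1)}.$$

The exponent $\rho_1$ is attained by one global regression. The exponent $\rho_2$ is attained by matching $g$ observations near the corners of a box.

**Corollary 4.1.** *For every $\alpha>0$, the rate $n^{-1/2+o(1)}$ is attainable if and only if $\gamma\ge d_Z+d-2\alpha$. Without covariates, the minimax exponent is $\min(1/2,\alpha/m)$.*

**Example 4.1.** Let $d=0$, $d_Z=2$ and $\alpha<1/2$. If $s=s_1(Z_{[1]})$, we may treat $Z_{[1]}$ as a covariate, and the exponent is $2\alpha/(2\alpha+1)$. If $s=s_1(Z_{[1]})+s_2(Z_{[2]})$, the exponent falls to $\alpha$. At $\alpha=1/4$, these are $1/3$ and $1/4$. In our lower bound $A$ is a known function of $Z$, so the same gap occurs in partially linear additive regression without confounding.

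## 5 Priors that react to the design

All our lower bounds share one construction. Fix $\pi$ and a reference law $\nu$ for $W$. A latent variable $\lambda\sim\Pi$ determines a function $q_\lambda$ with values in $[1,2]$, and a regression function $f_\lambda=\Psi\pi+s$ with $|f_\lambda|\le1/2$. Given $\lambda$, draw $W$ from the law proportional to $q_\lambda\,d\nu$. Then independently draw $A\sim\text{Bernoulli}\{\pi(W)\}$ and $Y\in\{-1,1\}$ with mean $f_\lambda(W)$.

We use the prior proportional to $(\int q_\lambda\,d\nu)^n\,\Pi(d\lambda)$. The treatments carry no information given the design. The joint law of the other variables is proportional to
$$\Pi(d\lambda)\prod_{i=1}^n q_\lambda(W_i)\{1+Y_if_\lambda(W_i)\}\,\nu(dW_i).\tag{5.1}$$
We correlate $s$ with $q_\lambda$ so that, after conditioning on the design, the direct effect cancels the treatment effect at the sampled points.

For discrete instruments this can be done locally. For a count vector $t\in\mathbb N^{\mathcal I}$, write $|t|=\sum_it_i$ and $\Theta^t=\prod_i\Theta_i^{t_i}$.

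**Lemma 5.1.** *Fix a finite set $\mathcal I$, a Euclidean space $V$, an integer $L\ge1$, and constants $\eta\in(0,1]$ and $C_0$. There are $\eta'\in(0,1]$ and $1\le R\lesssim\eta^{-L}$ with the following property. Let $\Lambda_0$ be the uniform law of $(\Theta,U)$ on $[1,1+\eta]^{\mathcal I}\times\{u\in V:|u|\le R\}$. For any weights $w(t)\in[1,1+\eta']$ with $w(0)=1$, and any shifts $\tau(t)\in V$ with $|\tau(t)|\le C_0$, there is a probability law $\Lambda\ll\Lambda_0$ such that*
$$\mathbb E_\Lambda[\Theta^tF(U)]=w(t)\,\mathbb E_{\Lambda_0}[\Theta^tF\{U+\tau(t)\}]$$
*for all $|t|\le L$ and all polynomials $F$ of degree at most $L$. Its density depends continuously on $(w,\tau)$. If $w\equiv1$, the law of $\Theta$ is unchanged.*

For continuous instruments, each observation involves several components $s_J$. The value needed for one component then depends on long chains of observations, and the next lemma handles this dependence.

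A *configuration* consists of finitely many sites, each of one of $r_0$ sorts, and a multiset of edges. An edge $e$ contains one site of each sort and has a label $\ell_e\in\{0,1\}$. Every site lies in an edge. Let $\mathcal G$ be the finite set of isomorphism classes of pairs $(G,v)$, where $G$ is a connected configuration with at most $L$ edges and $v$ is one of its sites.

**Lemma 5.2.** *For every $\eta>0$ and every $\tau:\mathcal G\to\mathbb R$, there are a finite set $\Omega$ and functions $K:\{0,1\}\times\Omega^{r_0}\to[1,1+\eta]$ and $\varphi:\Omega\to\mathbb R$ with the following property. For $(G,v)\in\mathcal G$, give the sites of $G$ types $\lambda_u\in\Omega$ with probability proportional to $\prod_eK(\ell_e,\lambda_e)$, where $\lambda_e$ lists the types in $e$ by sort. Then $\mathbb E\,\varphi(\lambda_v)=\tau(G,v)$.*

## 6 Connections to existing literature

### 6.1 Estimation under rough design

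For $g=2$, the estimator of Theorem 2 uses the close-pair method of Robins et al. (2008, Section 4) and Gao and Han (2020), and we do not claim that case as new. The regression estimator in Theorem 4 uses balancing weights in the tradition of Donoho (1994).

Aronow and Lopatto (2026) prove lower bounds for variance estimation. They match density-weighted moments, reweight the prior to cancel the random normalizing constant, and split the sample into connected components. We use all three ideas, and Lemma 5.1 is an elementary finite version of the first. To our knowledge, the dependence on the contrast order, the exponents for $g\ge3$, and Theorem 4 for $m\ge1$ are new.

The proof of Lemma 5.2 adapts the linear independence of graph homomorphism counts (Lovász, 2012). The support bound in Proposition 1(c) is classical in the theory of null designs (Frankl and Pach, 1983).

### 6.2 Additive models and multi-way differences

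For estimating a regression function, a fixed number of additive components has the same rate as one (Stone, 1985). Example 4.1 shows that this principle fails for the linear coefficient when the components are rough.

Panel methods remove unit-specific coefficients by using more periods than coefficients (Chamberlain, 1992). In our model, Theorem 1 replaces that dimension count by a necessary and sufficient condition.

Lipkovitz (2026) shows that additional differencing dimensions can weaken nuisance rate requirements. That result assumes group effects that do not vary with the covariates, and a factorization of the density ratios. In our model, which imposes neither restriction, each additional dimension doubles $g$.

## 7 Discussion

If the law of $W$ and the function $\pi$ were known, the weighting formula of Chen and Cui (2026, Theorem 1) would give a root-$n$ estimator without any smoothness. Our lower bounds keep $\pi$ known. The costs found here therefore come from not knowing the law that defines the projection.

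Several questions remain open. We have not determined the exponents for $\alpha>1$ with discrete instruments, or with continuous instruments when $\rho_2>\rho_1$. We do not claim that Theorem 2(b) is sharp, and Theorems 3 and 4 leave subpolynomial factors undetermined. The lower bound in Theorem 4 uses marginal densities that vanish on some intervals, so it does not cover the smaller class with strictly positive marginals.

# Appendix

## A Proof of Propositions

### A.1 Proof of Proposition 1

(a) Contrasts sum to zero, so $g(V)\ge2$. Write $z\sim z'$ if $v_z=v_{z'}$ for all $v\in V$. The contrasts with two support points are the multiples of $1_z-1_{z'}$ with $z\sim z'$. They span $V^\perp$ exactly when $V$ contains every function that is constant on the equivalence classes. This says that $\mathbb S$ conditions on $X$ and the class of $Z$.

(b) Any $k+1$ values can be interpolated, so a nonzero contrast has at least $k+2$ support points. Divided differences of order $k+1$ are contrasts of that size, and only elements of $V$ are annihilated by all of them.

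(c) We first prove the following statement, which is used again in Section B.4.

> **(A.1)** A nonzero contrast for $V_m$ has at least $2^{m+1}$ support points. Each value that a coordinate takes on the support is taken at least $2^m$ times.

This is clear for $m=0$. For $m\ge1$, each slice $c(z)1\{z_{[j]}=a\}$ is a contrast for $V_{m-1}$, so induction gives the second assertion. Some coordinate takes two values on the support, which gives the first.

For the reverse inequality, fix an anchor $z^0$ and put
$$\Delta_J\pi(z)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\pi(z_{J'},z^0_{-J'}).$$
Inclusion–exclusion gives
$$\pi=v+\sum_{|J|>m}\Delta_J\pi,\qquad v=\sum_{|J|\le m}\Delta_J\pi\in V_m.\tag{A.2}$$
Each term with $|J|>m$ is a signed sum of mixed differences in $m+1$ coordinates. Such a difference is a contrast on at most $2^{m+1}$ points. If $\pi\notin V_m$, one of them is nonzero. ∎

## B Proof of Theorems

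Estimators are truncated to $[-B,B]$ and set to zero when undefined. An event of probability $p$ therefore adds $O(p)$ to the mean squared error.

For lower bounds we use the method of two priors (Tsybakov, 2009, Section 2.7.4). Suppose that two mixture laws have total variation distance at most $1/2$. Suppose also that, with prior probability tending to one, $\psi$ lies in two respective sets at distance $\gtrsim\delta$. Then $\mathfrak R_n\gtrsim\delta$.

We use two further facts about the construction of Section 5. The Kullback–Leibler divergence between sign variables with means $f,f'\in[-1/2,1/2]$ is at most $2(f-f')^2$. Given $\lambda$, the $W_i$ are independent with density at most 2 relative to $\nu$, and all counting bounds below are obtained conditionally on $\lambda$.

### B.1 Proof of Theorem 1

Let $k=g(V,\pi)\le T$. Choose a contrast with support $\{z_1,\dots,z_k\}$ and $c^\top\pi\ne0$. Conditioning on $X$ gives
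$$\mathbb E\Big[1\{Z_1=z_1,\dots,Z_k=z_k\}\sum_{i=1}^kc_{z_i}(Y_i-\beta A_i)\Big]=0.$$
The coefficient of $\beta$ is a nonzero multiple of $c^\top\pi$, so $\beta$ is identified.

Now let $T<g(V,\pi)$. By (2.2), for each $|t|\le T$ there is $v_t\in V$ that agrees with $\pi$ on $\operatorname{supp}t$. Apply Lemma 5.1 with $\mathcal I=\mathcal Z$, $L=T$, $w\equiv1$ and $\tau(t)=-v_t$, and call the resulting law $\Lambda_1$. If $F$ has degree at most $L$ and involves only the coordinates in $\operatorname{supp}t$, then
$$\mathbb E_{\Lambda_1}[\Theta^tF(\pi+U)]=\mathbb E_{\Lambda_0}[\Theta^tF(U)].\tag{B.1}$$

For $\iota\in\{0,1\}$, draw $X=(\Theta,U)$ from $\Lambda_\iota$ reweighted by $(\sum_z\Theta_z)^T$. Let $\Pr(Z=z\mid X)\propto\Theta_z$. Let $Y$ be a sign variable, conditionally independent of $A$, with mean $\delta(\iota\pi+U)(Z)$ for a small $\delta>0$. Then $\beta=\iota\delta$. If $t$ counts the instrument values in a group, the probability of its instruments and outcomes is proportional to
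$$\mathbb E_{\Lambda_\iota}\Big[\Theta^t\prod_{i=1}^T\{1+\delta y_i(\iota\pi+U)(z_i)\}\Big].$$
By (B.1), this does not depend on $\iota$. ∎

### B.2 Proof of Theorem 2

**Upper bound.** Fix a finite set of contrasts that spans $V^\perp$ and is closed under negation, each with $\ell_1$ norm one and at most $g$ support points. By relevance and continuity, there is $c_1>0$ such that, for every $x$, some member satisfies $c^\top\pi(\cdot,x)\ge5c_1$.

Divide $[0,1]^d$ into a fixed number of equal dyadic cubes, called regions, on which each $\pi(z,\cdot)$ varies by at most $c_1$. Use a quarter of the sample to compute, in each region, the mean $\hat\pi_z$ of $A$ at each instrument value. Select the contrast that maximizes $c^\top\hat\pi$. With probability $1-O(1/n)$, we have $|\hat\pi_z-\pi(z,x)|\le2c_1$ throughout every region. In that case
$$\sum_zc_z\pi(z,x_z)\ge c_1\quad\text{for all points }x_z\text{ in the region}.$$
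We condition on a pilot sample with this property.

Outside an event of probability $O(1/n)$, half of the sample can supply independent Poisson samples with total mean size at most $n/4$. Consider one with mean size $N$. Divide the regions into dyadic cells $Q$ of side $h$, where $Nh^d\le1$. Enlarge the support of each selected contrast to exactly $g$ values, and call a cell complete if all these values occur in it.

In a complete cell, choose one observation at random for each value, and let $\tilde A_Q$ and $\tilde Y_Q$ be the contrasts of their treatments and outcomes. In other cells set both to zero. These pairs are independent across cells. With $M=N^gh^{(g-1)d}$, a cell is complete with probability of order $Mh^d$. Hence, for every $x\in Q$,
$$\mathbb E\tilde A_Q\asymp Mh^d,\qquad \mathbb E(\tilde A_Q^2+\tilde Y_Q^2)\lesssim Mh^d,\qquad |\mathbb E\tilde Y_Q-\Psi(x)\mathbb E\tilde A_Q|\lesssim Mh^{d+\alpha}.\tag{B.2}$$
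The last bound uses $c^\top s(\cdot,x)=0$. It also holds for nonconstant $\Psi\in C^\kappa(B)$ with $\kappa\ge\alpha$.

Take $N=n/4$ and $\hat\beta=\sum_Q\tilde Y_Q/\sum_Q\tilde A_Q$. By Chebyshev's inequality, the denominator is $\gtrsim M$ with probability $1-O(1/M)$. Moreover,
$$\mathbb E\Big\{\sum_Q(\tilde Y_Q-\beta\tilde A_Q)\Big\}^2\lesssim M^2h^{2\alpha}+M.$$
The mean squared error is therefore $\lesssim h^{2\alpha}+1/M$. The choice $h\asymp\min\{N^{-1/d},N^{-g/(2\alpha+(g-1)d)}\}$ gives the stated rate.

**Lower bound in (a).** Fix $\pi\in[0,1]^{\mathcal Z}$ with $g(V,\pi)=g$. This is possible by an affine rescaling, since $V$ contains the constants. Let $\nu$ be uniform. For large $B$, the density and relevance conditions hold for every $q_\lambda\in[1,2]$.

Let $\chi\ge0$ be smooth and compactly supported in $(-1,1)^d$, with $\sum_{j\in\mathbb Z^d}\chi(x-j)=1$. Put $\chi_j(x)=\chi(x/h-j)$ and $D_j=h\{j+(-1,1)^d\}$, keeping the cubes that meet $[0,1]^d$. Take $\Lambda_0$ and $\Lambda_1$ as in (B.1), with $L=g-1$ and $(1+\eta)^{4^d}\le2$. Under $\Pi_\iota$, let the pairs $(\Theta_j,U_j)$ be independent with law $\Lambda_\iota$, and set
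$$q(z,x)=\prod_{j:x\in D_j}\Theta_j(z),\qquad f(z,x)=\delta\sum_j\chi_j(x)(\iota\pi+U_j)(z).$$
Then $\beta=\iota\delta$. These laws belong to $\mathcal P_V(\alpha)$ when $\delta\le c_0h^\alpha$ and $c_0$ is small. The design has the same law under both priors.

Let $t_j$ count the instrument values of the observations in $D_j$, and call $j$ crowded if $|t_j|\ge g$. By (5.1), the latent pairs are independent given the design, with laws tilted by $\Theta_j^{t_j}$. As a function of $\iota\pi+U_j$, the probability of an outcome vector is a polynomial of degree at most $|t_j|$ in the coordinates in $\operatorname{supp}t_j$.

Suppose that $j$ is uncrowded. By (B.1), we may replace the conditional law of $\pi+U_j$ under prior 1 by that of $U_j$ under prior 0 without changing the law of the outcomes. Make all these replacements, and couple the replaced variables identically. The two regression functions then agree at every observation outside the crowded cubes.

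An observation in a crowded cube has $g-1$ others within distance $O(h)$. Joint convexity of the divergence, followed by averaging over the design, therefore gives
$$\mathrm{KL}\lesssim(\delta R)^2\,n\min(1,nh^d)^{g-1}.\tag{B.3}$$
Here $R$ is a constant. The bound is small both for $h=n^{-g/(2\alpha+(g-1)d)}$ with $\delta=c_0h^\alpha$, and for $h=1$ with $\delta=c_0n^{-1/2}$. Pinsker's inequality completes the proof of (a).

**Lower bound in (b).** Take $\eta=c_0h^b$, so that $R\lesssim h^{-(g-1)b}$. Replace each factor $\Theta_j(z)$ of $q$ by $1+\tilde\chi_j(x)\{\Theta_j(z)-1\}$. Here $\tilde\chi_j$ is a smooth bump at scale $h$ with values in $[0,1]$, supported in $D_j$ and equal to one on $\operatorname{supp}\chi_j$. The density is now in $C^b(B)$.

For an uncrowded $j$, the tilt expands into monomials $\Theta_j^t$ with $|t|<g$. In each monomial, $\operatorname{supp}t$ contains the instrument values of all observations in $\operatorname{supp}\chi_j$. Thus (B.1) applies term by term, and (B.3) still holds. Take $h=n^{-g/(2\alpha+(g-1)d)}$ and $\delta=c_0h^\alpha/R$. ∎

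### B.3 Proof of Theorem 3

**Upper bound.** Use the construction leading to (B.2) on $L_n=\lceil C\log n\rceil$ independent Poisson samples, each with mean size $N=n/(4L_n)$. Choose a dyadic $H$ with $1\le MH^d<2^d$. Then $H\ge h$, because $M\le h^{-d}$.

Fix a dyadic cube $Q'$ of side $H$. Let $\phi$ be an orthonormal basis, under the uniform law on $Q'$, of the polynomials of degree less than $\kappa$. From sample $l$, form
$$\hat\Gamma_l=\frac1{MH^d}\sum_{Q\subseteq Q'}\tilde A_Q\operatorname{avg}_Q(\phi\phi^\top),\qquad \hat\zeta_l=\frac1{MH^d}\sum_{Q\subseteq Q'}\tilde Y_Q\operatorname{avg}_Q(\phi),$$
where the averages are with respect to Lebesgue measure. Denote the means of these statistics by $\Gamma$ and $\zeta$.

By (B.2), both statistics have bounded variance, and the eigenvalues of $\Gamma$ lie in a fixed interval $[c_2,C_2]$ with $c_2>0$. Put $\theta_*=\Gamma^{-1}\zeta$. A Taylor expansion of $\Psi$ in (B.2) shows that
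$$\sup_{Q'}|\phi^\top\theta_*-\Psi|\lesssim h^\alpha+H^\kappa.$$

Set $\theta_0=0$ and $\theta_l=\theta_{l-1}+a(\hat\zeta_l-\hat\Gamma_l\theta_{l-1})$ for a small constant $a>0$. Since each sample is fresh, $\mathbb E\theta_l-\theta_*=-(I-a\Gamma)^l\theta_*$ and
$$\mathbb E|\theta_l-\theta_*|^2\le\{(1-ac_2)^2+C'a^2\}\,\mathbb E|\theta_{l-1}-\theta_*|^2+C'a^2.$$
For small $a$ and large $C$, it follows that $\theta_{L_n}$ has bounded second moment and mean within $O(1/n)$ of $\theta_*$.

Put $\hat\Psi=\phi^\top\theta_{L_n}$ on each cube, and average $\hat\Psi(X)$ over the last quarter of the sample. Estimates from distinct cubes are independent, so $\int\hat\Psi\,dP_X$ has variance $O(H^d)$. The mean squared error is therefore
$$\lesssim h^{2\alpha}+H^{2\kappa}+H^d+n^{-1}\lesssim h^{2\alpha}+M^{-2/p},\qquad p=\max(2,d/\kappa).$$
Take $h\asymp\min\{N^{-1/d},N^{-g/(\alpha p+(g-1)d)}\}$. If $\alpha p\le d$, both terms are of order $N^{-2\rho}$. Otherwise $p=2$, $\rho=1/2$, and both terms are $O(1/N)$.

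**Lower bound.** If $\kappa\ge d/2$, apply Theorem 2. Otherwise fix $r>\rho$, and set
$$h=n^{-r/\alpha},\qquad H=n^{-r/\kappa},\qquad \delta=c_0n^{-r},\qquad \mu=(H/h)^d(nh^d)^g=n^{g(1-r/\rho)}.$$
Both $\mu$ and $nh^d$ are polynomially small. Choose an integer $\ell\ge g$ such that $h^{-d}(nh^d)^\ell$ and $H^{-d}\mu^\ell$ tend to zero, and let $L=2^d\ell^2$. Keep $\pi,\nu,\eta,v_t,\chi_j,D_j$ from Section B.2. Let $\chi'_k$ and $D'_k$ be the analogous functions and cubes at scale $H$.

*Step 1: the priors.* For $\vartheta\in[1,1+\eta']$ and $u\in[-1,1]$, Lemma 5.1 gives a law $\Lambda^{\vartheta,u}$ with
$$(w(t),\tau(t))=\begin{cases}(1,-uv_t),&|t|<g,\\(\vartheta,0),&g\le|t|\le L.\end{cases}$$
Apply the lemma again with a singleton $\mathcal I$, the space $\mathbb R$, width $\eta'$, $w\equiv1$ and $\tau(t)=1\{t=0\}$. Divide the second variable by its radius $R'$. This gives two laws of $(\vartheta,u)$ such that
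$$\mathbb E_1[\vartheta^tF(u)]=\mathbb E_0[\vartheta^tF(u)]\quad(1\le t\le L,\ \deg F\le L),\tag{B.4}$$
$$\mathbb E_\iota[\vartheta^tu]=\iota\,1\{t=0\}/R'\quad(0\le t\le L).\tag{B.5}$$

Under $\Pi_\iota$, draw the $(\vartheta_k,u_k)$ independently from law $\iota$. Given these, draw $(\Theta_{kj},U_{kj})\sim\Lambda^{\vartheta_k,u_k}$ independently for all pairs with $D'_k\cap D_j\ne\emptyset$. Set
$$q(z,x)=\prod_{(k,j):\,x\in D'_k\cap D_j}\Theta_{kj}(z),\qquad f(z,x)=\delta\sum_{k,j}\chi'_k(x)\chi_j(x)(u_k\pi+U_{kj})(z).$$
Then $\Psi=\delta\sum_ku_k\chi'_k$. Since $H\ge h$, these laws belong to $\mathcal P_V(\alpha,\kappa)$ for small $c_0$.

*Step 2: the mixtures are close.* Let $t_{kj}$ count the instrument values in $D'_k\cap D_j$. Call $(k,j)$ crowded if $|t_{kj}|\ge g$, and let $n_k$ be the number of crowded pairs with first index $k$. Call the design good if, for each $k$, the counts $|t_{kj}|$ of these pairs total at most $L$.

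The cubes $D_j$ split into $2^d$ families of disjoint cubes. In a design that is not good, either some $D_j$ holds $\ell$ observations, or some $k$ has $\ell$ crowded pairs in one family. A union bound gives probability $\lesssim h^{-d}(nh^d)^\ell+H^{-d}\mu^\ell\to0$.

Fix a good design, the outcomes, an index $k$, and the latent variables with other first indices. The integrand in (5.1) is $\prod_j\Theta_{kj}^{t_{kj}}$ times a polynomial in the vectors $u_k\pi+U_{kj}$. In the $j$th vector it has degree at most $|t_{kj}|$ and involves only the coordinates in $\operatorname{supp}t_{kj}$.

Integrate out the $(\Theta_{kj},U_{kj})$, one monomial at a time. An uncrowded pair contributes a factor free of $(\vartheta_k,u_k)$. A crowded pair contributes $\vartheta_k$ times a polynomial in $u_k$ of degree at most $|t_{kj}|$. The result is $\vartheta_k^{n_k}F(u_k)$ with $\deg F\le L$, and it is constant if $n_k=0$. By (B.4), its mean does not depend on $\iota$.

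Changing the law for one $k$ at a time shows that the two mixture densities are proportional on good designs. Their total variation distance therefore tends to zero.

*Step 3: the ATEs are separated.* Given a good design, the $(\vartheta_k,u_k)$ are independent, with laws tilted by $\vartheta_k^{n_k}$. By (B.5), $\mathbb P_n\Psi/\delta$ has conditional mean
$$\frac{\iota}{R'}\Big(1-\sum_{k:n_k\ge1}\mathbb P_n\chi'_k\Big).$$
Its conditional variance is at most $\sum_k(\mathbb P_n\chi'_k)^2$, which has expectation $O(H^d+1/n)$. The expected number of indices with $n_k\ge1$ is $O(H^{-d}\mu)$. The Cauchy–Schwarz inequality gives
$$\Big(\mathbb E\sum_{k:n_k\ge1}\mathbb P_n\chi'_k\Big)^2\lesssim H^{-d}\mu\,(H^d+1/n)=\mu+(nh^d)^{g-1}\to0.$$
Finally, $\mathbb P_n\Psi-\psi=O_p(\delta n^{-1/2})$. Thus $\psi/\delta\to\iota/R'$ in probability under prior $\iota$, and $\mathfrak R_n\gtrsim\delta$. ∎

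### B.4 Proof of Theorem 4

**Upper bound with exponent $\min(1/2,\rho_1)$.** Let $\mathcal F$ be the class of admissible direct effects. It is convex, symmetric and compact in the supremum norm. Its $u$-entropy in that norm is $O(u^{-1/\rho_1})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Put $R_n=(n/\log^2n)^{\min(1/2,\rho_1)}$. We first show that, with probability $1-O(1/n)$,
$$\inf_{f\in R_n\mathcal F}\mathbb P_n(\pi-f)^2\ge c_3>0.\tag{B.6}$$

Let $u$ range over $u_0,2u_0,4u_0,\dots$, up to the first value exceeding the uniform bound on $\pi-R_n\mathcal F$. For each $u$, take a $u/4$-net of that class. For any event $E$, Chernoff's bound gives $\mathbb P_n(E)\ge P(E)/2-t/n$ with probability at least $1-e^{-t}$. Apply this to the events $\{|y'|>3u/4\}$, with $y'$ in the net. With probability $1-O(1/n)$, for all $u$ and all $y\in\pi-R_n\mathcal F$,
$$\mathbb P_n(|y|>u/2)\ge\tfrac12P(|y|>u)-C\{(R_n/u)^{1/\rho_1}+\log n\}/n.$$
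Multiplying by $u^2$ and summing over $u$ yields
$$\tfrac{16}{3}\,\mathbb P_ny^2\ge\tfrac18\,\mathbb Ey^2-\tfrac12u_0^2-O(1/\log n).$$
Relevance gives $\mathbb Ey^2\ge1/B$. A small constant $u_0$ proves (B.6).

Take a finite $\epsilon$-net of the admissible functions $\pi$, for a small constant $\epsilon$. For each member $\pi'$, let $\hat f$ minimize $\mathbb P_n(\pi'-f)^2$ over $R_n\mathcal F$, and put $w=\pi'-\hat f$. These weights depend only on the design, and $\mathbb P_nw^2\le1$. Convexity and symmetry give
$$0\le\sup_{f\in R_n\mathcal F}|\mathbb P_nwf|=\mathbb P_nw\hat f=\mathbb P_nw\pi'-\mathbb P_nw^2\le1.$$
Consequently, $\mathbb P_nw(Y-\beta A)$ has second moment $O(R_n^{-2})$ for every member of the net. For the member nearest to $\pi$, (B.6) gives
$$\mathbb P_nw\pi\ge\mathbb P_nw^2-\epsilon\ge(\sqrt{c_3}-\epsilon)^2-\epsilon\ge c_3/2.$$
Select the weights that maximize $|\mathbb P_nwA|$. This maximum exceeds $c_3/4$ with probability $1-O(1/n)$. Hence $\hat\beta=\mathbb P_nwY/\mathbb P_nwA$ has risk $O(1/R_n)$.

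**Upper bound with exponent $\rho_2$.** Suppose that $\alpha\le1$ and $\rho_2>\rho_1$. Take a dyadic $h\asymp n^{-\rho_2/\alpha}$, so that $nh^{m+d}\le1$ for large $n$. Put $M=n^gh^{(g-1)d+(g-2)d_Z}$.

Fix a small dyadic $\epsilon$. A *pattern* consists of a grid cube $Q$ of side $\epsilon$ for $X$, two grid intervals $I_{j0},I_{j1}$ of length $\epsilon$ for each instrument, and a surjection $\sigma:\{1,\dots,d_Z\}\to\{1,\dots,m+1\}$. A *matched box* for the pattern is a family of distinct observations $(i_e)$, indexed by $e\in\{0,1\}^{m+1}$, with two properties:

(a) All the $X_{i_e}$ lie in one grid cell of side $h$ inside $Q$.

(b) For each $j$ and $a\in\{0,1\}$, the observations with $e_{\sigma(j)}=a$ have their $j$th instrument in one grid interval of length $h$ inside $I_{ja}$.

Let $\Sigma(Y)$ be the sum of $\sum_e(-1)^{|e|}Y_{i_e}$ over the matched boxes, and define $\Sigma(A)$ likewise.

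*Bias.* The expected number of boxes is $O(M)$. For each set $J$ of size $m$, some direction lies outside $\sigma(J)$. Pairing corners along that direction cancels $s_J$ up to $O(h^\alpha)$. Thus $|\mathbb E\{\Sigma(Y)-\beta\Sigma(A)\}|\lesssim Mh^\alpha$.

*Variance.* Given one box, consider a second that shares exactly $t\ge1$ observations with it. Suppose that the shared corners of the second box are constant in exactly $k$ directions. Then $t\le g2^{-k}$, so $g-t\ge k$. Each fibre of $\sigma$ has at most $\gamma$ elements, so at most $\gamma k$ of the intervals in (b) are undetermined. The expected number of such second boxes is
$$\lesssim h^{-\gamma k}(nh^{d_Z+d})^{g-t}\le h^{\gamma(g-t-k)}\le1.$$
Both $\Sigma(Y)$ and $\Sigma(A)$ therefore have variance $O(M)$.

*Signal.* Call an $\epsilon$-interval heavy for an instrument if its marginal probability is at least $\epsilon^2$. Let $\mathcal H$ be the set of $z$ whose coordinates all lie in heavy intervals. Choose $Q$ with $P(X\in Q)\ge\epsilon^d$.

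Apply (A.2) to $\pi(\cdot,x)$ with an anchor in $\mathcal H$. The resulting $v$ is bounded and lies in $\mathcal S$. Since $\mathcal S$ is closed under multiplication by indicators of $X$, relevance gives $\mathbb E[(\pi-v)^2\mid X\in Q]\ge1/B$. Also $P(Z\notin\mathcal H\mid X\in Q)\le Bd_Z\epsilon$. For small $\epsilon$, it follows that $|\pi-v|\ge(2B)^{-1/2}$ somewhere in $\mathcal H\times Q$.

By (A.2), some mixed difference of $\pi$ in $m+1$ coordinates, with corners in $\mathcal H\times Q$, has absolute value at least a constant $c_4$ independent of $\epsilon$. It defines a pattern with heavy intervals. For the remaining coordinates, take $I_{j0}=I_{j1}$ and $\sigma(j)=1$. If $\epsilon$ is small, the alternating sum of $\pi$ has one sign and absolute value at least $c_4/2$ on all boxes of this pattern.

Let $P_j$ be the law of the $j$th instrument. By the lower bound on the density and Jensen's inequality, the expected number of these boxes is
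$$\gtrsim n^g\sum_{Q_0\subseteq Q}P_X(Q_0)^g\prod_{j,a}\ \sum_{I\subseteq I_{ja}}P_j(I)^{g/2}\gtrsim M,$$
where $Q_0$ and $I$ run over the grid of mesh $h$. Thus $|\mathbb E\Sigma(A)|\gtrsim M$.

There are boundedly many patterns. Select the one that maximizes $|\Sigma(A)|$, and put $\hat\beta=\Sigma(Y)/\Sigma(A)$. As in Section B.2, its mean squared error is $\lesssim h^{2\alpha}+1/M\asymp n^{-2\rho_2}$.

**Lower bound.** Fix $r>\max(\rho_1,\rho_2)$. Take $h\asymp n^{-r/\alpha}$ with $1/h$ an even integer, and let $\delta=c_0h^\alpha$. Since $nh^{m+d}$ is polynomially small, we can fix $L\ge g$ with $n(nh^{m+d})^L\to0$.

*Step 1: the design.* Let $\mathcal E$ be a union of $1/h$ intervals of length $h/3$, separated by at least $h/3$. Place half of them in $[0,1/3]$ and half in $[2/3,1]$. Let $\nu$ be uniform on $\mathcal E^{d_Z+d}$. Fix a smooth $\pi$ with values in $[0,1]$, not depending on $h$, that equals $\prod_{j\le m+1}1\{z_{[j]}\ge2/3\}$ on this support.

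Under $\nu$, the function $\prod_{j\le m+1}(1\{z_{[j]}\ge2/3\}-1/2)$ is orthogonal to $\mathcal S$ given $X$. Its squared norm and its inner product with $\pi$ both equal $4^{-(m+1)}$. Hence the relevance and density conditions hold for every $q_\lambda\in[1,2]$.

For $|J|=m$, a site of sort $J$ is a product of intervals of $\mathcal E$ in the coordinates $(z_J,x)$. Each observation lies in one site of each sort, so it defines an edge, which we label by $\pi(W_i)$. Call a connected configuration *solvable* if the equations
$$\sum_{v\in e}\tau_v=\ell_e\quad\text{for all edges }e$$
have a real solution. In that case let $\tau(G,\cdot)$ be the solution of least norm, and otherwise let it be zero. This defines a function on $\mathcal G$. Apply Lemma 5.2 to it, with $(1+\eta)^L\le2$.

*Step 2: the priors.* Under $\Pi$, give every site $L$ independent uniform types $\lambda^1_v,\dots,\lambda^L_v\in\Omega$. For a point $w$ with edge $e(w)$, put
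$$q(w)=\prod_{l=1}^LK\{\pi(w),\lambda^l_{e(w)}\},\qquad \xi_l(w)=\sum_{v\in e(w)}\varphi(\lambda^l_v).$$
Sites of one sort are separated by $h/3$. Smooth bumps therefore extend $\xi_l$ to a sum of functions of $(z_J,x)$ with Hölder norms $O(h^{-\alpha})$.

The map from $a\in\mathbb R^L$ to its first $L$ power sums has a nonsingular Vandermonde Jacobian wherever the coordinates are distinct. By the inverse function theorem, there are $a^{(0)},a^{(1)}\in\mathbb R^L$ whose power sums agree at orders $2,\dots,L$ and differ at order 1. Under prior $\iota$, set
$$f=\delta\sum_{l=1}^La_l^{(\iota)}(\pi-\xi_l),\qquad \beta=\delta\sum_{l=1}^La_l^{(\iota)}.$$
For small $c_0$, these laws belong to $\mathcal Q_m(\alpha)$. The two values of $\beta$ differ by order $\delta$, and the design has the same law under both priors.

*Step 3: small solvable components carry no information.* By (5.1), given the design, the layers $\lambda^1,\dots,\lambda^L$ are independent and identically distributed. Each layer factorizes over the connected components of the sample.

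Consider a solvable component with at most $L$ observations. By Lemma 5.2, the vectors $\{(\pi-\xi_l)(W_i)\}_i$ on this component have conditional mean zero. A joint cumulant of order $j$ of $\{f(W_i)\}_i$ equals $\delta^j\sum_l(a_l^{(\iota)})^j$ times the corresponding cumulant for one layer. All cumulants, and hence all moments, of order at most $L$ therefore agree under the two priors. The outcome law on the component is determined by $\mathbb E\prod_i\{1+y_if(W_i)\}$, so it also agrees.

Any other component contributes at most $C\delta^2$ times its size to the conditional divergence, by joint convexity.

*Step 4: counting the other components.* Two observations share a site with probability $O(h^{m+d})$. A union bound over trees on $L+1$ observations shows that the expected number of observations in components larger than $L$ is $\lesssim n(nh^{m+d})^L$.

Now take an unsolvable component of size at most $L$. By linear duality, its observations carry weights that sum to zero at every site and are not orthogonal to the labels. Add together the weights within each cell of $\mathcal E^{d_Z+d}$. Labels are constant on cells, so the result is nonzero. Restricting it to a suitable $X$-cell gives a nonzero contrast for $V_m$, supported on $t\le L$ cells that this component occupies.

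By (A.1), $t\ge g$ and each instrument takes at most $2t/g$ values on the support. There are $O(h^{-d-2td_Z/g})$ such supports. Each is fully occupied with probability $O\{(nh^{d_Z+d})^t\}$. Put $u=nh^{d+(1-2/g)d_Z}$. By (4.1), $u\le nh^{m+d}\le1$. The expected number of observations in these components is therefore
$$\lesssim h^{-d}\sum_{t=g}^Lu^t\lesssim n^gh^{(g-1)d+(g-2)d_Z}.$$

Combining Steps 3 and 4 gives
$$\mathrm{KL}\lesssim h^{2\alpha}\big\{n(nh^{m+d})^L+n^gh^{(g-1)d+(g-2)d_Z}\big\}\to0,$$
because $r>\rho_2$. Thus $\mathfrak R_n\gtrsim n^{-r}$. Finally, taking $q\equiv1$, $s=0$ and $\beta\in\{0,c_0n^{-1/2}\}$ gives $\mathfrak R_n\gtrsim n^{-1/2}$. ∎

## C Proof of Lemmas

### C.1 Proof of Lemma 5.1

All expectations here are under $\Lambda_0$. Write $U=R\bar U$, where $\bar U$ is uniform on the unit ball. The monomials $\Theta^t$ with $|t|\le L$ are linearly independent. Hence there are polynomials $a_t$ of degree at most $L$ such that
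$$\mathbb E[a_t(\Theta)\Theta^{t'}]=1\{t=t'\}\,\mathbb E\Theta^t\qquad(|t'|\le L).$$
The inner products of $a_t$ with the monomials of degree at most $L$ in $(\Theta-1)/\eta$ are $O(\eta^{-L})$. That vector is uniform on the unit cube, so $\|a_t\|_\infty\lesssim\eta^{-L}$.

For $u\in V$, let $k_u$ be the polynomial of degree at most $L$ that satisfies
$$\mathbb E[k_u(\bar U)F(\bar U)]=\mathbb E[F(\bar U+u)-F(\bar U)]\qquad(\deg F\le L).$$
Then $\mathbb Ek_u(\bar U)=0$, and $\|k_u\|_\infty\lesssim|u|$ for $|u|\le1$. Define
$$\frac{d\Lambda}{d\Lambda_0}=1+\sum_{|t|\le L}a_t(\Theta)\big[w(t)\{1+k_{\tau(t)/R}(\bar U)\}-1\big].$$
This is positive if $R$ is a large multiple of $\eta^{-L}$ and $\eta'$ is a small multiple of $\eta^L$. Multiplying by $\Theta^tF(U)$ and integrating gives the stated identity. The case $t=0$, $F=1$ shows that $\Lambda$ has mass one. If $w\equiv1$, integrating over $\bar U$ alone gives one, so the law of $\Theta$ is unchanged. ∎

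### C.2 Proof of Lemma 5.2

For a real-valued kernel $K$ on a finite type set, define
$$H_{G,v}(\omega;K)=\sum_{\lambda:\lambda_v=\omega}\ \prod_eK(\ell_e,\lambda_e).$$
It suffices to find $K$ with values in $[1,1+\eta]$ for which the vectors $H_{G,v}(\cdot;K)$, $(G,v)\in\mathcal G$, are linearly independent. We can then solve the linear system
$$\sum_\omega\varphi(\omega)H_{G,v}(\omega;K)=\tau(G,v)\sum_\omega H_{G,v}(\omega;K),\qquad(G,v)\in\mathcal G.$$

Take a set $\Omega_0$ with $r_0L$ elements, and fix $\omega_0\in\Omega_0$. We claim that the polynomials $K\mapsto H_{G,v}(\omega_0;K)$ are linearly independent. In a nontrivial linear combination, choose a term $(G,v)$ with the largest number of sites. Consider the monomial produced by an injective assignment $\lambda$ with $\lambda_v=\omega_0$.

Suppose that an assignment $\lambda'$ for a term $(G',v')$ produces the same monomial. It uses the same set of types, so it is injective by maximality. Then $(\lambda')^{-1}\circ\lambda$ preserves edges, labels, sorts and the distinguished site. Hence $(G',v')$ is isomorphic to $(G,v)$. The monomial cannot cancel, which proves the claim.

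By the claim, there are kernels $K_1,\dots,K_{|\mathcal G|}$ for which the square matrix $\{H_{G,v}(\omega_0;K_k)\}$ is nonsingular. Let $\Omega$ consist of $|\mathcal G|$ disjoint copies of $\Omega_0$. Let $K$ equal $K_k$ on tuples inside copy $k$, and zero on tuples that mix copies. Because $G$ is connected,
$$H_{G,v}\{(\omega_0,k);K\}=H_{G,v}(\omega_0;K_k).$$
The determinant of the matrix on the left is therefore a nonzero polynomial in the entries of a general kernel on $\Omega$. Such a polynomial cannot vanish on the whole box of kernels with values in $[1,1+\eta]$. Any kernel in that box at which it is nonzero has the required property. ∎
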